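# Parallel Level-Set Methods for Convex Constrained Optimization under Error Bound Conditions with a Dimension-Free Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many rounds of parallel oracle calls are needed to solve a non-smooth convex program in $n$ variables that satisfies an error bound condition with unknown parameters. In the existing bounds, every additional digit of accuracy costs a number of rounds that is polynomial in $n$ or in the condition number $\kappa$. We show that dimension and conditioning can be paid for only once. A randomized level-set method with polynomially many processors, using only function values, finds an $\epsilon$-optimal and $\epsilon$-feasible solution in $O(n\ln(n\kappa)+\ln(1/\epsilon))$ rounds. Under a linear error bound, each further digit therefore costs $O(1)$ rounds. We also prove that the first term cannot be reduced by more than a logarithmic factor while the second is kept. For an arbitrary convex program, the first term can be replaced by $n$ plus the normalized log-volume of the set of $\epsilon$-solutions.

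**Keywords** level-set method · convex constrained optimization · error bound condition · parallel complexity

**Mathematics Subject Classification (2020)** 90C25 · 90C60 · 68W10

## 1 Introduction.

The subject of this paper is the convex program

$$f^*:=\min_{x\in X}\Big\{f(x):=f_0(x)\ \text{ s.t. }\ g(x):=\max_{i=1,\dots,m}f_i(x)\le 0\Big\},\tag{1}$$

where $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ are convex, possibly non-smooth, and $X$ is compact and convex. A point $x$ is *$\epsilon$-optimal* if $f(x)\le f^*+\epsilon$, and *$\epsilon$-feasible* if $x\in X$ and $g(x)\le\epsilon$. Let $X^*$ be the solution set. The *error bound condition* with parameters $G>0$ and $d\ge1$ reads

$$\operatorname{dist}(x,X^*)^d\le G\max\{f(x)-f^*,\,g(x)\},\qquad\forall x\in X.\tag{2}$$

If $M$ is a Lipschitz constant of the $f_i$, the condition number at accuracy $\epsilon$ is

$$\kappa_\epsilon:=1+2MG^{1/d}\epsilon^{1/d-1}.$$

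It does not depend on $\epsilon$ when $d=1$.

Lin, Ma, Nadarajah and Soheili [14] solve (1) without knowing $f^*$, $G$ or $d$ by assigning different level parameters to different processors. Their method takes $O(\kappa_\epsilon^2\ln^2(1/\epsilon))$ rounds of simultaneous oracle calls. Its processors compensate for the unknown parameters, but they do not make it faster than one well-tuned subgradient method. This raises the question of how much time an error bound can save when many processors are available.

Even for $d=1$, the best bound we are aware of is

$$\min\big\{O(\kappa_\epsilon^2),\ \tilde O(n^{1/3}\kappa_\epsilon^{2/3}),\ O(n)\big\}\cdot\ln(1/\epsilon)\tag{3}$$

rounds. We show that the product in (3) can be replaced by a sum. Let $D$ bound the radius of $X$ and put $\Lambda:=\ln(6MD/\epsilon)$. Our upper bounds hold with high probability, use a number of processors polynomial in $n$ and $\Lambda$, and hide only absolute constants.

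The contributions are the following.

- Under (2), we find an $\epsilon$-optimal and $\epsilon$-feasible solution in
$$O\big(n\ln(2n\kappa_\epsilon)+\Lambda\big)$$
rounds (Theorem 2). The method needs no subgradients, no strictly feasible point, and none of $f^*$, $G$ and $d$. For example, if $d=1$, $\kappa_\epsilon=n$ and $\epsilon=2^{-n}MD$, then (3) gives order $n^2$ rounds and our method takes $O(n\ln n)$.
- For every convex program, the method stops after $O(n+V+\Lambda)$ rounds, where $V$ is the logarithm of the volume of the set of $\epsilon$-solutions divided by that of a ball of radius $\epsilon/M$ (Theorem 1). If the active constraints leave $k$ degrees of freedom, a digit eventually costs $O(k+1)$ rounds (Corollary 1).
- Suppose a randomized method with polynomially many processors takes at most $T_0+O(\Lambda)$ rounds on all problems with $d=1$ and a given $MG\ge n$, where $T_0$ does not depend on $\epsilon$. Then $T_0$ is at least of order $n\ln(MG)$, up to one logarithmic factor (Theorem 4).

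These results concern the number of rounds. The total number of evaluations is much larger than for sequential methods, the functions are also evaluated outside $X$, and upper bounds on $M$ and $D$ must be supplied. For fixed $d>1$, Theorem 2 is no better in order than a cutting-plane method, and any gain comes from Theorem 1. The simplest version of the method uses exponential computation between rounds. Theorem 3 removes it at the price of logarithmic factors in the first term.

## 2 Related Work.

### 2.1 Optimization under Error Bound Conditions.

Restarted subgradient methods exploit an error bound at a cost of $O(\kappa_\epsilon^2)$ iterations per halving of the error [25]. Renegar and Grimmer [20] remove the need to know the growth parameters by running logarithmically many copies of a method, and [14] does so for (1). Later work improves the logarithmic factors and the treatment of smooth problems [7, 10, 15]. Wang [23] proves matching lower bounds for subgradient methods when the dimension exceeds the number of iterations.

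Faster convergence is known in special cases. In one variable, Newton-type root finding is superlinear without smoothness [1, 24]. Charisopoulos and Davis [5] obtain local superlinear convergence for sharp problems when $f^*$ is known and a quantitative semismoothness condition holds. Each of their steps takes up to $n$ sequential oracle calls. For linear programs there are bounds that do not depend on the accuracy at all [6, 22]. We assume neither polyhedral structure nor a modulus of semismoothness.

### 2.2 Parallel Convex Optimization.

Nemirovski [17] initiated the study of the round complexity of non-smooth convex optimization, and further lower bounds appear in [2, 3, 8]. Randomized smoothing reduces the number of rounds at low accuracy [3, 4, 9]. Restarting the methods of [3, 4] gives the middle term of (3). The last term is the sequential cutting-plane bound [18].

Our method borrows several ideas. Reweighting one Gaussian sample to explore a whole ball is used in [3, 4]. Running several level parameters simultaneously, with restarts, comes from [14]. Widening a distribution between two of its translates imitates the proof that John's inscribed ellipsoid [11] is unique. Our measure of progress is an analogue of Karmarkar's potential [13], and our choice of level resembles the bound update of Todd and Burrell [21]. The long straight pieces of the central path found by Vavasis and Ye [22] are a polyhedral counterpart of the effect we use. Optimization by sampling also appears in [12], where the samples come from long sequential random walks. Each stage of our lower bound is the hard function of [2, 17].

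To our knowledge, the central step is new: in a single round, the method either locates the solution four times more accurately in all directions or enlarges a Gaussian distribution inside the current level set.

## 3 Preliminaries.

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $B(r):=B(0,r)$. Throughout, $\xi$ is a standard Gaussian vector in $\mathbb R^n$. In one *round*, each processor evaluates $f$, $g$ and $\operatorname{dist}(\cdot,X)$ at one point, which may depend on all earlier rounds.

### 3.1 Assumptions.

**Assumption 1** Problem (1) is feasible. We are given $x_{\rm ini}\in X$ and $D,M>0$ such that $X\subset B(x_{\rm ini},D)$ and every $f_i$ is $M$-Lipschitz on $B(x_{\rm ini},3D)$. The accuracy satisfies $0<\epsilon\le MD$.

Condition (2) is assumed only where stated. Define the closed convex sets

$$L(u,w):=\{x\in\mathbb R^n:\ f(x)\le u,\ g(x)\le w,\ M\operatorname{dist}(x,X)\le w\},\qquad S(\tau):=L(f^*+\tau,\tau).$$

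We measure the size of $S(\epsilon)$ in two ways:

$$V:=\ln\frac{\operatorname{vol}S(\epsilon)}{\operatorname{vol}B(\epsilon/M)},\qquad \kappa:=\frac M\epsilon\max_{x\in S(\epsilon)}\operatorname{dist}(x,X^*).$$

**Lemma 1**

1. $0\le V\le n\Lambda$ and $1\le\kappa\le 3MD/\epsilon$.
2. For $\tau\ge\epsilon$, we have $\operatorname{vol}S(\tau)\le e^V\operatorname{vol}B(\tau/M)$, and $\operatorname{dist}(x,X^*)\le\kappa\tau/M$ for all $x\in S(\tau)$.
3. If $X^*$ is a singleton, then $V\le n\ln\kappa$. If (2) holds, then $\kappa\le\kappa_\epsilon$.

*Proof* Part 1 follows from $X^*+B(\epsilon/M)\subset S(\epsilon)\subset B(x_{\rm ini},2D)$.

For $x^*\in X^*$, convexity shows that $x\mapsto x^*+(\epsilon/\tau)(x-x^*)$ maps $S(\tau)$ into $S(\epsilon)$. This gives the volume bound in part 2. Taking $x^*$ to be the projection of $x$ onto $X^*$ gives the distance bound.

The first claim of part 3 is immediate. For the second, let $x\in S(\epsilon)$. Its projection onto $X$ is within $\epsilon/M$ of $x$ and is $2\epsilon$-optimal and $2\epsilon$-feasible. Hence $\operatorname{dist}(x,X^*)\le\epsilon/M+(2G\epsilon)^{1/d}\le\kappa_\epsilon\epsilon/M$. □

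### 3.2 Gaussian Distributions in Level Sets.

A *state* is a tuple $s=(c,A,u,w)$, where $c\in\mathbb R^n$, $A$ is an invertible matrix, $u\in\mathbb R$ and $w>0$. The state $s$ *shifted by* $v$ is $(c+Av,A,u,w)$. Define

$$\mu_s(v):=\Pr\{c+A(v+\xi)\in L(u,w)\},$$

and call $\mu_s(0)$ the *mass* of $s$. Prékopa's theorem [19] states that marginals of log-concave functions are log-concave, so $\mu_s$ is log-concave. It is also $1$-Lipschitz, because the total variation distance between $v+\xi$ and $v'+\xi$ is at most $\|v-v'\|$.

We use two operations on states. The *contraction* toward a point $z$ and a level $r$, with ratio $\lambda\in(0,1]$, is

$$\operatorname{Con}(s;z,r,\lambda):=\big(z+\lambda(c-z),\ \lambda A,\ r+\lambda(u-r),\ \lambda w\big).$$

For a parameter $\sigma>0$ and points $v_1\ne v_2$, the *stretch* is

$$\operatorname{Str}(s;v_1,v_2):=\Big(c+A\,\frac{v_1+v_2}2,\ A(I+\sigma^2aa^\top)^{1/2},\ u,\ w\Big),\qquad a:=\frac{v_1-v_2}{\|v_1-v_2\|}.$$

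**Lemma 2**

1. If $z\in X^*$ and $r\ge f^*$, the mass of $\operatorname{Con}(s;z,r,\lambda)$ is at least that of $s$.
2. If $\|v_1-v_2\|\ge\ell$, the mass of $\operatorname{Str}(s;v_1,v_2)$ is at least $\min\{\mu_s(v_1),\mu_s(v_2)\}-2e^{-\ell^2/(8\sigma^2)}$.
3. If the mass of $s$ exceeds $1/2$, then $c\in L(u,w)$ and $|\det A|\le2(2\pi)^{-n/2}\operatorname{vol}L(u,w)$.

*Proof* By convexity, $x\mapsto z+\lambda(x-z)$ maps $L(u,w)$ into $L(r+\lambda(u-r),\lambda w)$. This proves part 1.

The mass in part 2 equals $\mathbb E\,\mu_s\big(\frac{v_1+v_2}2+\sigma Za\big)$, where $Z$ is a standard normal variable. When $\sigma|Z|\le\ell/2$, the argument lies on the segment $[v_1,v_2]$. On this segment $\mu_s\ge\min\{\mu_s(v_1),\mu_s(v_2)\}$ by log-concavity. The Gaussian tail bound gives part 2.

A closed convex set that misses $c$ lies in a halfspace of probability $1/2$. The density of $c+A\xi$ is at most $(2\pi)^{-n/2}/|\det A|$. These two facts give part 3. □

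## 4 A Restarting Level-Set Method.

Suppose for a moment that $f^*$ is known. By Lemma 2, contracting toward a solution lowers the level at no loss of mass. We know the solution only up to an ellipsoid that has the same shape as the Gaussian. We therefore choose $\lambda$ so that the contractions toward all points of this ellipsoid are nearby translates of each other. One sample then estimates all of their masses.

The contraction toward the true solution always has enough mass. If all candidates with enough mass are close together, the ellipsoid can be shrunk. If two of them are far apart, the Gaussian can be stretched between them. Contractions preserve $A/w$ and stretches increase its determinant, so the volume of the level sets limits the number of stretches over the entire run.

We first describe the test. It has an integer parameter $N$ and two lengths $R$ and $\ell$. We set

$$\delta:=\frac1{20N},\qquad\sigma:=\frac{\ell}{4\sqrt{\ln N}},\qquad\text{and require}\quad\sigma\le1,\quad N\ge C_0\,\sigma^{-2}n\Lambda,\tag{4}$$

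where $C_0$ is a sufficiently large absolute constant. We use freely that $N$ is large and that $n\le N/20$.

**Definition 1** A *probe* receives a state $s$, a threshold $\eta\in[1/2,1]$ and a set $\mathcal B$, which is $B(R)$ or its intersection with an ellipsoid. Call $v\in\mathcal B$ *good* if $\mu_s(v)\ge\eta$. The probe is *correct* if it gives one of the following answers.

- *Empty*, and there is no good point.
- *Narrow*, with $v_0\in\mathcal B$ such that $\mu_s(v_0)\ge\eta-3\delta$ and every good point is within $R/4$ of $v_0$.
- *Wide*, with $v_1,v_2\in\mathcal B$ such that $\mu_s(v_1),\mu_s(v_2)\ge\eta-3\delta$ and $\|v_1-v_2\|\ge\ell$.

**Proposition 1** Let $R=\frac14\sqrt{\ln N}$ and $\ell=R/5$, so that $\sigma=1/80$. There is a probe that takes one round on $N^6$ processors and is correct with probability at least $1-e^{-2N}$.

*Proof* Draw independent standard Gaussian vectors $\xi_j$, $j=1,\dots,N^6$, and test whether $c+A\xi_j\in L(u,w)$. Define

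$$\hat\mu(v):=\frac1{N^6}\sum_j\mathbf 1\{c+A\xi_j\in L(u,w)\}\,\min\big\{N,\ e^{\langle v,\xi_j\rangle-\|v\|^2/2}\big\}.\tag{5}$$

Without the truncation at $N$, this is an unbiased estimate of $\mu_s(v)$. For $\|v\|\le R$, the bias is thus at most

$$\Pr\{\langle v,\xi\rangle+\|v\|^2/2>\ln N\}\le N^{-4}\le\delta/2.$$

Before sampling, fix a $\delta$-net of $\mathcal B$ that is contained in $\mathcal B$ and has at most $(1+2R/\delta)^n\le N^{2n}$ points. By Hoeffding's inequality, $|\hat\mu-\mu_s|\le\delta$ on the net, except with probability at most $2N^{2n}e^{-N^2/800}\le e^{-2N}$.

Let $\mathcal G$ consist of the net points with $\hat\mu\ge\eta-2\delta$. Then $\mu_s\ge\eta-3\delta$ on $\mathcal G$. Since $\mu_s$ is $1$-Lipschitz, every good point is within $\delta$ of $\mathcal G$. Answer *empty* if $\mathcal G=\emptyset$, and *wide* if $\mathcal G$ contains two points at distance at least $R/5$. Otherwise answer *narrow* with any $v_0\in\mathcal G$, which is correct because $R/5+\delta\le R/4$. □

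Algorithm 1 applies the probe with a trial level $r$ in place of $f^*$. It begins with *bounding steps*, which produce an initial ellipsoid $z+\Delta A\,B(R)$, and continues with *contraction steps*.

A *cap* $\hat\kappa\in[1,\infty]$ restricts attention to solutions within distance

$$\rho(w):=3\hat\kappa w/M$$

of the center. The cap is useful only when $X^*$ is large, and the reader may first take $\hat\kappa=\infty$. If $t$ rounds of probes have been completed since the start of Algorithm 2, the next probe uses the threshold $\eta_t-\delta$, where

$$\eta_t:=15/16-5\delta t.$$

**Algorithm 1** Track$(s,r)$

1. **Input:** a state $s=(c,A,u,w)$ and a level $r$. Set $w_0\leftarrow w$ and $\Delta\leftarrow\infty$.
2. **Repeat** Line 3 if $\Delta=\infty$ and Line 4 otherwise, until there have been at least $\ln N$ wide answers or $w\le\max\{w_0/N,\epsilon/3\}$. If a probe answers *empty*, stop and report failure.
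3. *Bounding step.* Set $u\leftarrow u+\max\{r-u,0\}/N^2$. Probe $s$ on $\mathcal B=\{v\in B(R):\|Av\|\le\rho(w)\}$.
   - If *wide*, set $s\leftarrow\operatorname{Str}(s;v_1,v_2)$.
   - If *narrow*, set $z\leftarrow c$ and $\Delta\leftarrow N^2$.
4. *Contraction step.* Let $\lambda=\Delta/(1+\Delta)$ and $s'=\operatorname{Con}(s;z,r,\lambda)$. Probe $s'$ on $\mathcal B=\{v\in B(R):\|z+\Delta Av-c\|\le\rho(w)\}$, where $c$, $A$ and $w$ belong to $s$.
   - If *wide*, set $s\leftarrow\operatorname{Str}(s';v_1,v_2)$ and $\Delta\leftarrow1+\Delta$.
   - If *narrow*, first set $z\leftarrow z+\Delta Av_0$. Then replace $s$ with $s'$ shifted by $v_0$, and set $\Delta\leftarrow(1+\Delta)/4$.
5. **Output:** $s$.

Since $(1-\lambda)\Delta=\lambda$, in a contraction step we have

$$s'\text{ shifted by }v\ =\ \operatorname{Con}(s;\,z+\Delta Av,\,r,\,\lambda).\tag{6}$$

Because $f^*$ is unknown, Algorithm 2 runs Track for many levels at once and restarts all copies from the lowest one that does not fail. We will show that the first level above $f^*$ never fails, and that the progress made with any lower level is valid for the true problem.

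**Algorithm 2** Parallel level-set method

1. **Input:** $x_{\rm ini}$, $M$, $D$, $\epsilon$ and a cap $\hat\kappa$.
2. **Initialization:** $s\leftarrow\big(x_{\rm ini},\ \frac{D}{4\sqrt n}I,\ f(x_{\rm ini})+MD,\ 2MD\big)$.
3. **While** $w>\epsilon/3$, perform one *phase*:
   - Run Track$(s,r_i)$ in parallel for $r_i=u-3w+w(1+N^{-3})^i$, $i=0,\dots,N^4$.
   - When all copies have finished, replace $s$ with the output of the smallest $i$ that did not fail.
   - Abort if all copies fail or if more than $N$ rounds of probes would be used in total.
4. **Output:** the projection of $c$ onto $X$.

There are at most $N(N^4+1)$ probes, and each uses fresh samples. Hence all of them are correct with probability at least $1-e^{-N}$. The next three lemmas are stated on this event.

**Lemma 3** The following hold in every copy of Track.

1. After $t$ rounds of Algorithm 2, the mass of $s$ is at least $\eta_t\ge11/16$.
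2. We always have $\Delta\ge1/3$ and $w\ge w_0/(4N)$. The copy finishes within $4\ln N$ rounds.
3. The matrix $\Sigma:=AA^\top/w^2$ changes only at wide answers. Each of them multiplies $\det\Sigma$ by $1+\sigma^2$ and increases $\operatorname{tr}\Sigma$ by at most $\hat\kappa^2/M^2$.

*Proof* Initially $B(x_{\rm ini},D)\subset L(u,w)$ and $\mathbb E\|A\xi\|^2=D^2/16$, so the mass is at least $15/16$. Raising $u$ does not reduce the mass. The points returned by a probe have mass at least $\eta_t-4\delta$. By Lemma 2 and (4), a stretch loses at most $2N^{-2}\le\delta$ more. This proves part 1.

Both updates of $\Delta$ in Line 4 preserve $\Delta\ge1/3$. Hence $\lambda\ge1/4$, and the stopping rule gives $w\ge w_0/(4N)$. The product $\Delta w$ equals $N^2w_0$ before the first contraction step. A wide contraction step leaves it unchanged, and a narrow one divides it by $4$. After any contraction step, $w$ is at most the previous value of $\Delta w$. So there are at most $1+\lceil\log_4N^3\rceil$ narrow contraction steps. There are also at most $\lceil\ln N\rceil$ wide answers and one narrow bounding step. This proves part 2.

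Contractions and shifts preserve $A/w$. A stretch adds $\sigma^2(Aa)(Aa)^\top/w^2$ to $\Sigma$, which gives the determinant factor. The definitions of $\mathcal B$ and $\Delta\ge1/3$ give $\|A(v_1-v_2)\|\le6\rho(w)$. Therefore

$$\frac{\sigma\|Aa\|}{w}\le\frac{18\sigma\hat\kappa}{M\ell}=\frac{18\hat\kappa}{4M\sqrt{\ln N}}\le\frac{\hat\kappa}M.\qquad\square$$

**Lemma 4** Suppose a phase starts at $(c_0,A_0,u_0,w_0)$ with $u_0\le f^*+\beta w_0$, where $1\le\beta\le3/2$. Then some $r_i$ is at least $f^*$. Let $r^*$ be the smallest one. Every copy with $r\le r^*$ satisfies, at all times,

$$u\le f^*+(\beta+16N^{-2})\,w\le f^*+2w.\tag{7}$$

*Proof* Lemmas 2 and 3 give $c_0\in L(u_0,w_0)$. Since $w_0\le2MD$, this set lies in $B(x_{\rm ini},3D)$, and so $f^*\le u_0+4MD$. As $w_0>\epsilon/3$,

$$w_0<f^*-u_0+3w_0\le10MD\le5e^\Lambda w_0\le w_0(1+N^{-3})^{N^4}.$$

Thus $r^*$ exists and is not the first grid point. With $E:=u_0-f^*$, the spacing of the grid gives

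$$0\le r^*-f^*\le N^{-3}(3w_0-E)\le4N^{-3}\max\{w_0,-E\}.$$

A contraction step multiplies $u-r$ and $w$ by the same factor. A bounding step multiplies $u-r$ by $1$ or by $1-N^{-2}$. By Lemma 3, we therefore have $u-r=\theta(u_0-r)$ with $1/(8N)\le\theta\le w/w_0$. For $r\le r^*$,

$$u-f^*=\theta E+(1-\theta)(r-f^*)\le\theta E+4N^{-3}\max\{w_0,-E\}.$$

If $-E\ge w_0$, the right side is at most $0$. Otherwise it is at most $\beta w+4N^{-3}w_0\le(\beta+16N^{-2})w$. □

**Lemma 5** In the setting of Lemma 4, suppose $\hat\kappa\ge\kappa$. Then the copy with level $r^*$ does not fail.

*Proof* In a bounding step the point $0$ is good, so the answer is not empty. We claim that, whenever $\Delta<\infty$,

$$X^*\cap B(c,\rho(w))\subset z+\Delta A\,B(R).\tag{8}$$

Consider first the narrow bounding step. Suppose that $x^*=c+Ay$ belongs to the left side of (8) and $\|y\|>N^2R$. Put $\alpha=R/\|y\|<N^{-2}$ and $v=\alpha y$. Then $v\in\mathcal B$ and $\|v\|=R$.

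Since $r^*\ge f^*$, the map $x\mapsto(1-\alpha)x+\alpha x^*$ sends $L(u,w)$ with the old value of $u$ into $L(u,w)$ with the raised value. Hence $c+A(v+(1-\alpha)\xi)$ lies in the latter set with probability at least $\eta_t$. The density of $(1-\alpha)\xi$ is at most $(1-\alpha)^{-n}$ times that of $\xi$, so

$$\mu_s(v)\ge(1-\alpha)^n\eta_t\ge\eta_t-n/N^2\ge\eta_t-\delta.$$

Thus $0$ and $v$ are good points at distance $R$, which contradicts the narrow answer. This proves (8) for $z=c$ and $\Delta=N^2$.

Now consider a contraction step before which (8) holds. By Lemmas 2–4, $c\in L(u,w)\subset S(3w)$, and we have $3w>\epsilon$. Lemma 1 then shows that the left side of (8) is nonempty. Write any of its points as $x^*=z+\Delta Av$. Then $v\in\mathcal B$, and $v$ is good by (6) and Lemma 2. So the answer is not empty.

It remains to check (8) after the step, whose results we mark with $+$. By (6) and the convexity of $\mathcal B$, we have $c_+=\lambda c+(1-\lambda)y$ for some $y\in B(c,\rho(w))$. Since $w_+=\lambda w$, it follows that

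$$B(c_+,\rho(w_+))\subset B(c,\rho(w)).$$

The left side of (8) can therefore only shrink. After a wide answer, the right side can only grow, because

$$\Delta A\,B(R)=(1+\Delta)\lambda A\,B(R)\subset\Delta_+A_+B(R).$$

After a narrow answer, every $x^*$ as above has $\|v-v_0\|\le R/4$, so

$$x^*\in z_++\tfrac14\Delta A\,B(R)=z_++\Delta_+A_+B(R).\qquad\square$$

## 5 Complexity Analysis.

Our first main result requires no error bound.

**Theorem 1** Suppose Assumption 1 holds and $\hat\kappa\in[\kappa,\infty]$. Use the probe of Proposition 1 with the smallest $N$ allowed by (4), so that $N=O(n\Lambda)$. With probability at least $1-e^{-N}$, Algorithm 2 returns an $\epsilon$-optimal and $\epsilon$-feasible solution after

$$O\Big(\min\big\{n+V,\ n\ln(2n\hat\kappa)\big\}+\Lambda\Big)$$

rounds on $O(N^{10})$ processors.

*Proof* We work on the event that all probes are correct.

**Step 1: The selected states remain valid.** Initially $u\le f^*+w$. There are at most $N$ phases, and $1+16/N\le3/2$. By induction, Lemmas 4 and 5 apply to every phase. Hence some copy succeeds, the selected copy has $r\le r^*$, and its output satisfies $u\le f^*+2w$.

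**Step 2: Bound the number of stretches.** Consider the end of a phase at which $w>\epsilon/3$. Let $J$ be the total number of wide answers in the copies selected so far. Initially $\Sigma=(64nM^2)^{-1}I$, so Lemma 3 gives

$$\det\Sigma=(1+\sigma^2)^J(64nM^2)^{-n}.$$

We have $L(u,w)\subset S(3w)$ and $\operatorname{vol}B(1)\le(2\pi e/n)^{n/2}$. Lemmas 1 and 2 therefore give $\det\Sigma\le4e^{2V}\big(9e/(nM^2)\big)^n$. Hence

$$(1+\sigma^2)^J\le4e^{2V}(576e)^n,\qquad\text{so}\qquad J=O\big(\sigma^{-2}(n+V)\big).\tag{9}$$

If $\hat\kappa<\infty$, Lemma 3 and $\det\Sigma\le(\operatorname{tr}\Sigma/n)^n$ also give $(1+\sigma^2)^J\le(1+64\hat\kappa^2J)^n$. For $J\ge1$, this implies $J\le a_1\ln(a_2J)$ with $a_1=2n/\sigma^2$ and $a_2=65\hat\kappa^2$. Since $\ln(a_2J)\le\ln(2a_1a_2)+J/(2a_1)$, we obtain

$$J\le2a_1\ln(2a_1a_2)=O\big(\sigma^{-2}n\ln(2n\hat\kappa/\sigma)\big).\tag{10}$$

**Step 3: Count the rounds.** A phase that ends with $w>\epsilon/3$ either contributes at least $\ln N$ to $J$ or divides $w$ by at least $N$. Since $w$ starts at $2MD$, there are at most $(J+\Lambda)/\ln N$ such phases. By Lemma 3, these phases and one more take at most

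$$4(J+\Lambda+\ln N)\tag{11}$$

rounds. By (9), Lemma 1 and (4), this is less than $N$. So the algorithm does not abort, and it reaches $w\le\epsilon/3$. The stated bound follows from (9)–(11), since $\sigma=1/80$ and $\ln N=O(n+\Lambda)$.

At termination, $c\in L(u,w)$ and $u\le f^*+2w$. The output $\bar x\in X$ is within $w/M$ of $c$. Thus $f(\bar x)\le f^*+3w\le f^*+\epsilon$ and $g(\bar x)\le2w\le\epsilon$. □

The center-of-gravity method pays for the volume it must cut away, so its bound grows as the set of $\epsilon$-solutions gets smaller. Theorem 1 pays for the volume that remains, and an error bound limits this quantity.

**Theorem 2** Suppose Assumption 1 and (2) hold. The following statements hold with probability at least $1-e^{-N}$, and neither method uses $f^*$, $G$ or $d$.

1. If the solution is unique, Algorithm 2 with $\hat\kappa=\infty$ stops with an $\epsilon$-optimal and $\epsilon$-feasible solution after $O(n\ln(2\kappa_\epsilon)+\Lambda)$ rounds.
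2. In general, run Algorithm 2 in parallel with $\hat\kappa=2^j$ for $j=0,\dots,\lceil\log_2(3MD/\epsilon)\rceil$. Among the $\epsilon$-feasible points returned so far, keep one with the least objective value. After $O(n\ln(2n\kappa_\epsilon)+\Lambda)$ rounds, the point kept is $\epsilon$-optimal and $\epsilon$-feasible.

*Proof* Part 1 follows from Theorem 1 and $V\le n\ln\kappa_\epsilon$. For part 2, Lemma 1 shows that one run has $\kappa\le\hat\kappa<2\kappa\le2\kappa_\epsilon$. By Theorem 1, this run returns an $\epsilon$-optimal and $\epsilon$-feasible point within the stated time. The selection rule preserves both properties. □

As in [14], the method of part 2 does not detect when its point has become $\epsilon$-optimal.

Many problems grow linearly in most directions and more slowly in a few. Condition (2) records only the worst direction, whereas $V$ accounts for each direction separately.

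**Corollary 1** Suppose Assumption 1 holds and let $x^*\in X^*$. Let $\zeta_1,\dots,\zeta_j$ be vectors, each of which is a subgradient at $x^*$ of $f$, of an active constraint function, or of $M\operatorname{dist}(\cdot,X)$. Suppose that a linear combination of them with strictly positive coefficients is zero. Put $k=n-\dim\operatorname{span}\{\zeta_1,\dots,\zeta_j\}$. With probability at least $1-e^{-N}$, Algorithm 2 with $\hat\kappa=\infty$ takes at most $T_0+O((k+1)\Lambda)$ rounds, where $T_0$ depends on the problem but not on $\epsilon$.

*Proof* On $S(\epsilon)$, the subgradient inequality gives $\langle\zeta_i,x-x^*\rangle\le\epsilon$ for all $i$. The vanishing combination then bounds each of these numbers below by a fixed multiple of $-\epsilon$. So the projection of $x-x^*$ onto the span has norm at most a fixed multiple of $\epsilon$. Since $S(\epsilon)\subset B(x_{\rm ini},2D)$, its volume is at most a fixed multiple of $\epsilon^{n-k}$. Hence $V-k\Lambda$ is bounded above, and Theorem 1 applies. □

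For a nonlinear program with linearly independent active gradients and strict complementarity, $k$ is $n$ minus the number of active constraints. The method does not have to identify these constraints.

**Remark 1 (Discrete convex minimization.)** High accuracy arises naturally over large integer domains. Let $\phi:\mathbb Z^n\to\mathbb Z$ be $L^\natural$-convex, which means that its piecewise linear interpolation $f$ on the standard triangulation of the unit cubes is convex [16]. Let $X$ be a box with integer corners, and let $M,D\ge1$.

If $x\in X$ and $f(x)-f^*<1$, the non-optimal vertices of the smallest simplex containing $x$ have total weight at most $f(x)-f^*$. So one vertex is optimal, and $\operatorname{dist}(x,X^*)\le\sqrt n\,(f(x)-f^*)$. For $\epsilon=1/3$ this gives $\kappa\le1+2M\sqrt n$. Theorem 1 then finds an exact minimizer in $O(n\ln(2nM)+\ln D)$ rounds, compared with the cutting-plane bound $O(n\ln(2MD))$.

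The probe of Proposition 1 searches a net of exponential size. Proposition 2 in the Appendix avoids this search.

**Theorem 3** Use the probe of Proposition 2, with an $N=O((n\Lambda)^2)$ that satisfies (4). Then Theorem 1 holds with polynomially many processors and

$$O\Big(\ln^2N\cdot\min\big\{n+V,\ n\ln(2n\hat\kappa\ln N)\big\}+\Lambda\Big)$$

rounds. The computation consists of polynomially many elementary operations, eigendecompositions, and convex quadratic programs with at most three convex quadratic constraints.

*Proof* For this probe, $\sigma^{-1}=O(\ln N)$. Substitute this into (9)–(11). □

## 6 A Lower Bound.

We now show that the first term in Theorem 2 is nearly the smallest possible price for $O(1)$ rounds per digit. In this section the oracle may also return the whole subdifferential, and the method may know $G$ and $f^*$.

**Theorem 4** For every $C>0$ there is $c>0$ with the following property. Let $n\ge3$, $p\ge1$ and $G\ge n\ge c^{-1}\ln(pn\ln G)$. Then there is $\epsilon\in(0,1)$ such that every randomized method with $p$ processors and at most

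$$\frac{c\,n\ln G}{\ln(pn\ln G)}+C\ln\frac1\epsilon$$

rounds fails, with probability at least $3/4$, to return an $\epsilon$-optimal point on some problem of the following kind: $X=B(1)$, there are no functional constraints, $f$ is $1$-Lipschitz, the solution is unique, and (2) holds with $d=1$.

*Proof* We place a small hard problem on each block of coordinates. The problems have decreasing scales, so each one hides the next. A block is then reused with a smaller slope, as often as $G$ permits.

**Step 1: Construct the function.** Choose an integer $b$ such that $b\ge2C\ln(1/\omega)+2$, where $\omega:=1/(128\sqrt b)$. Put

$$k_0=\lceil5000\,b^3\ln(8pbn\ln G)\rceil,\qquad K=\Big\lfloor\frac n{bk_0}\Big\rfloor,\qquad\nu=\Big\lfloor\frac{\ln(G/(2\sqrt n))}{\ln(1/\omega)}\Big\rfloor,\qquad\epsilon=\omega^{2\nu K}.$$

For small $c$, the hypotheses give $K,\nu\ge1$ and $\nu K\ge cn\ln G/\ln(pn\ln G)$. Let $T:=b\nu K$. Then $T\le n\ln G$ and $T-1\ge\nu K+C\ln(1/\epsilon)$. It suffices to show that $T-1$ rounds are not enough.

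Split the coordinates into $K$ blocks, each containing $b$ disjoint groups of $k_0$ coordinates. Assign the stages $j=1,\dots,(\nu+1)K$ to the blocks cyclically, and write $x[j]$ for the part of $x$ in the block of stage $j$. Define

$$\alpha_j=\tfrac14\omega^{2(j-1)},\qquad\lambda_j=\tfrac12\omega^{\lfloor(j-1)/K\rfloor},\qquad\rho_j=\alpha_j/\lambda_j.$$

Then $\rho_j\le\frac12\omega^{j-1}$ and $\rho_{j+K}\le\omega\rho_j$.

For $j\le\nu K$ and $i\le b$, let $e_{j,i}$ have independent uniform entries $\pm k_0^{-1/2}$ on the $i$th group of its block, and zeros elsewhere. Define centers and local coordinates by

$$a_j=0\ \ (j\le K),\qquad a_{j+K}=a_j-\frac{\rho_j}{\sqrt b}\sum_{i=1}^be_{j,i},\qquad y_j=\frac{x[j]-a_j}{\rho_j}.$$

With $\gamma_i=\frac1{2\sqrt b}\big(1-\frac i{2b}\big)$, let $f(x)=\max_j\alpha_jF_j(y_j)$, where

$$F_j(y)=\begin{cases}\max\big\{2\|y\|-4,\ \max_i(\langle e_{j,i},y\rangle+\gamma_i)\big\},&j\le\nu K,\\ \|y\|,&j>\nu K.\end{cases}$$

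We call $2\|y\|-4$ and $\|y\|$ the *norm pieces*.

The function $f$ is convex and $1$-Lipschitz. Define $x^*$ by $x^*[j]=a_j$ for $j>\nu K$. Then $\|x^*\|\le\sum_j\rho_j\le1$. At $x^*$, each $y_j$ with $j\le\nu K$ is within $2\omega$ of $-b^{-1/2}\sum_ie_{j,i}$, so $F_j(y_j)<0$. Hence $f(x^*)=0$. The last $K$ stages give

$$f(x)\ge\frac{\omega^\nu}{2\sqrt n}\|x-x^*\|\ge\frac{\|x-x^*\|}G.$$

Thus the problem is of the required kind.

**Step 2: Identify the hidden pieces.** Order the $T$ pairs $(j,i)$ lexicographically, and let $(j,i)$ be the $t$th pair. Let $f^{(t)}$ be the maximum of the following pieces of $f$:

- all pieces of the stages before $j$;
- the first $i$ affine pieces of stage $j$;
- the norm pieces of stages $j,\dots,j+K-1$.

This function depends only on the first $t$ random vectors. Call $x$ *typical for $t$* if either $\|y_j\|>5$, or $|\langle e_{j,i'},y_j\rangle|\le1/(10b^{3/2})$ for all $i'\ge i$.

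At a typical point, the norm piece or the $i$th affine piece of stage $j$ gives

$$f^{(t)}(x)\ge\frac{\alpha_j}{8\sqrt b}=16\omega\alpha_j>\epsilon.\tag{12}$$

We claim that every omitted piece is strictly smaller than $f^{(t)}(x)$. Note that an affine piece is strictly below the norm piece of its stage when $\|y\|>5$. There are three remaining cases.

- An affine piece of stage $j$ with $i'>i$ and $\|y_j\|\le5$ is below the $i$th piece, because $\gamma_i-\gamma_{i'}\ge1/(4b^{3/2})$.
- An affine piece of a stage $j'$ with $j<j'<j+K$ and $\|y_{j'}\|\le5$ is at most $6\omega^2\alpha_j$, which is below (12).
- For a stage $j'\ge j+K$, let $j''\in[j,j+K)$ be the stage in the same block. We have $F_{j'}(y)\le1+2\|y\|$, $\|a_{j'}-a_{j''}\|\le2\rho_{j''}$ and $\lambda_{j'}\le\omega\lambda_{j''}$. Therefore
$$\alpha_{j'}F_{j'}(y_{j'})\le\omega\alpha_{j''}\big(5+2\|y_{j''}\|\big).$$
If $\|y_{j''}\|\le5$, this is at most $15\omega\alpha_j$. Otherwise it is below the norm piece of stage $j''$.

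Hence $f=f^{(t)}$ in a neighborhood of every point that is typical for $t$.

**Step 3: Simulate the method.** Answer round $t$ using $f^{(t)}$, and treat the output as a query of round $T$. In this simulation, the queries of round $t$ and the center $a_j$ depend only on the method's random seed and the first $t-1$ vectors. By Hoeffding's inequality, the probability that some query is not typical for its round is at most

$$2pTb\,e^{-k_0/(5000b^3)}\le1/4.$$

Outside this event, the simulation coincides with the run on $f$, and the output is not $\epsilon$-optimal by (12). Averaging over the random vectors gives a fixed problem on which the method fails with probability at least $3/4$. □

In this construction $\ln(1/\epsilon)=O(n\ln G)$. If $p$ is polynomial in $n$ and $\ln(1/\epsilon)$, the first terms of Theorems 2 and 4 therefore differ by a factor $O(\ln(n\ln G))$.

## 7 Conclusion.

With polynomially many processors, a linear error bound makes the cost of dimension and conditioning additive: $O(n\ln(2n\kappa_\epsilon))$ rounds in total, and $O(1)$ rounds for each digit. The growth parameters and the optimal value need not be known, and the additive cost is optimal up to a logarithmic factor. For general convex programs, the number of rounds is controlled by the volume of the set of near-optimal points.

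We have not optimized the number of processors, and we do not know how far subgradients would reduce it. Theorem 4 also leaves room for bounds that have a smaller first term and a larger cost per digit.

## Appendix

We construct the probe used in Theorem 3. Let $R=1/(100\sqrt{\ln N})$ and $q:=-\ln\mu_s$. The function $q$ is convex. Also $\nabla^2q\preceq I$, because $\mu_s(v)e^{\|v\|^2/2}$ is the Laplace transform of a nonnegative measure. The next lemma shows that $q$ is nearly quadratic on $B(R)$.

**Lemma 6** Suppose $\mu_s\ge1/4$ on $B(R)$. For $v_0,v_0+h\in B(R)$ and $H=\nabla^2q(v_0)$,

$$\tfrac14h^\top Hh-N^{-3}\le q(v_0+h)-q(v_0)-\langle\nabla q(v_0),h\rangle\le h^\top Hh+N^{-3}.$$

*Proof* Assume $h\ne0$ and let $\psi(t)=\mu_s(v_0+th/\|h\|)$. Let $\varphi$ be the standard normal density. By Prékopa's theorem, $\psi(t)=\int\phi(x)\varphi(x-t)\,dx$ for a log-concave function $\phi$ with values in $[0,1]$. Put

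$$W:=\psi'^2-\psi\psi''=\psi^2\,(-\ln\psi)''\in[0,1].$$

If $\phi$ is smooth with bounded derivative, integration by parts and symmetrization give

$$e^{t^2}W(t)=\frac12\iint\big[\phi'(x)\phi(y)-\phi(x)\phi'(y)\big](y-x)\,\varphi(x)\varphi(y)\,e^{t(x+y)}\,dx\,dy.$$

The integrand is nonnegative by log-concavity. Hence $\Phi(t):=\ln(e^{t^2}W(t)+N^{-3})$ is convex. For general $\phi$, the same conclusion follows by convolving $\phi$ with a narrow Gaussian and passing to the limit.

For $|t|\le\sqrt{\ln N}$, we have $-3\ln N\le\Phi(t)\le2\ln N$. So $\Phi$ is $10\sqrt{\ln N}$-Lipschitz for $|t|\le\frac12\sqrt{\ln N}$. It follows that $|\Phi(t)-\Phi(0)|\le1/5$ for $0\le t\le\|h\|\le2R$. On this interval, $\psi\ge1/4$ and $e^{t^2}\psi(t)^2/\psi(0)^2\in[0.9,1.1]$. Therefore $U:=(-\ln\psi)''$ satisfies

$$\tfrac12U(0)-20N^{-3}\le U(t)\le2U(0)+20N^{-3}.$$

Integrating twice proves the lemma. □

**Proposition 2** Let $R=1/(100\sqrt{\ln N})$ and $\ell=R/640$. There is a probe that takes one round on polynomially many processors and is correct with probability at least $1-e^{-2N}$. It uses only the computations listed in Theorem 3.

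*Proof* **Step 1: Estimate $q$ and its derivatives.** Use the estimate (5) with $N^{34}$ samples. As in Proposition 1, with the required probability its error is at most $N^{-15}$ at all points of $N^{-16}\mathbb Z^n\cap B(2)$. By rounding to this lattice, we can evaluate $\mu_s$ anywhere in $B(1)$ with error at most $2N^{-15}$.

The directional derivatives of $\mu_s$ of order at most three are bounded by absolute constants. Finite differences with step $N^{-5}$ thus give its gradient and Hessian with error $O(N^{-4})$.

Answer *empty* if $\mathcal B=\emptyset$ or if the estimate of $\mu_s(0)$ is below $0.4$. This is correct because $\mu_s$ is $1$-Lipschitz. Otherwise $\mu_s\ge1/4$ on $B(R)$, and we can evaluate $q$, $\nabla q$ and $\nabla^2q$ there with error $O(N^{-4})$.

**Step 2: Build a quadratic model.** Run $N^2$ conditional gradient steps for $q$ on $\mathcal B$ with step sizes $\gamma_j=2/(j+2)$. The objective gaps $E_j$ satisfy

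$$E_{j+1}\le(1-\gamma_j)E_j+2R^2\gamma_j^2+O(\gamma_jN^{-4}).$$

So the resulting point $v_0$ minimizes $q$ on $\mathcal B$ up to $O(N^{-2})$. Let $\bar q=-\ln\eta$. If the estimate of $q(v_0)$ exceeds $\bar q+\delta$, there is no good point, and we answer *empty*.

Otherwise, let $Q(v_0+h)$ be the expression $q(v_0)+\langle\nabla q(v_0),h\rangle+\frac14h^\top Hh$ formed from our estimates, with the Hessian estimate replaced by its positive semidefinite part. Define

$$\mathcal E:=\{v\in\mathcal B:\ Q(v)\le\bar q+\delta\}.$$

This set contains $v_0$ and, by Lemma 6, every good point. For $v\in\mathcal E$, Lemma 6 also gives

$$q\big(v_0+\tfrac14(v-v_0)\big)\le\tfrac34Q(v_0)+\tfrac14Q(v)+O(N^{-3})\le\bar q+2\delta.\tag{13}$$

Thus $\mu_s\ge\eta-2\delta$ at all points $v_0+\frac14(v-v_0)$ with $v\in\mathcal E$, including $v_0$.

**Step 3: Approximate $\mathcal E$ by an ellipsoid.** Write $\mathcal E=\{\chi_1,\chi_2,\chi_3\le0\}$ with convex quadratics $\chi_i$, repeating one if necessary. Let $m_i=-\min_{\mathcal E}\chi_i$, and let $y$ be the average of three corresponding minimizers. Then $\chi_i(y)\le-m_i/3$.

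Write $\chi_i(y+h)=\chi_i(y)+\langle b_i,h\rangle+h^\top H_ih$. If $y+h\in\mathcal E$, the values of $\chi_i$ at $y$, $y+h/2$ and $y+h$ lie in $[-m_i,0]$. This gives $|\langle b_i,h\rangle|\le4m_i$ and $h^\top H_ih\le4m_i$. Hence $\mathcal E\subset y+\mathcal E_0$, where

$$\mathcal E_0:=\Big\{h:\ \sum_{i=1}^3\Big(\frac{\langle b_i,h\rangle^2}{16m_i^2}+\frac{h^\top H_ih}{4m_i}\Big)\le6\Big\}.$$

A term with $m_i=0$ is read as the equations $\langle b_i,h\rangle=0$ and $H_ih=0$. Conversely, for $h\in\mathcal E_0$,

$$\chi_i(y\pm h/40)\le-\frac{m_i}3+\frac{10m_i}{40}+\frac{24m_i}{1600}\le0,$$

so $y+\mathcal E_0/40\subset\mathcal E$.

Compute the longest semi-axis of $\mathcal E_0$. If its length is at most $R/8$, then $\mathcal E$ has diameter at most $R/4$, and we answer *narrow* with $v_0$. Otherwise it yields two points of $\mathcal E$ at distance at least $R/160$. By (13), their images under $v\mapsto v_0+\frac14(v-v_0)$ form a correct *wide* answer. □
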